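# PilotReduce: An Asymptotically Optimal Framework for Stochastic Gradient Aggregation with Worst-Case Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study synchronous Stochastic Gradient Descent (SGD) over a tree of $N$ workers in $L$ layers. Every parent may lose any $\alpha$ fraction of its children, and the lost children may depend on the sampled data. Ignoring the stragglers and recovering the mini-batch gradient exactly both give only a constant statistical speedup over one machine. We propose a nonlinear code, PilotReduce (PR), whose speedup for bounded gradients and sufficiently large local batches is

$$(1+o(1))\,\frac{N}{\ln N}\,\ln\frac{1}{1-(1-\alpha)^L}.$$

Each link carries one gradient-sized vector and a header whose length is bounded independently of the model size. We prove that no data allocation and no code can do better, including the leading constant, even with unlimited bandwidth. For the master-worker topology, we also show that the optimal speedup with $b$ samples and $B$ bits per worker is $\min\{N,\sqrt{NB},b\}$ up to logarithmic factors, for stragglers and Byzantine workers alike.

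## I. Introduction

Large models are usually trained with mini-batch SGD on many machines. The gain is statistical: averaging over $N$ workers divides the variance of the gradient by $N$ [2]. A synchronous iteration, however, is only as fast as its slowest worker.

The simplest remedy is to proceed without the stragglers [3], [4]. This works well when delays are independent of the data. But computation time can depend on the samples, for instance on their lengths. The early results are then a biased selection, and adding workers does not reduce the bias.

Coding requires no assumption on the cause of the delays. Gradient Coding (GC) [5], [6] recovers the exact sum despite any $s$ stragglers. CodedReduce (CR), due to Reisizadeh, Prakash, Pedarsani and Avestimehr [1], does so over a tree, which relieves the congestion at the master. With a constant fraction of stragglers and a fixed depth, both make every worker process a constant fraction of the batch. The authors of [1] point out that exact recovery is a poor fit for SGD, and leave the role of coding in SGD as an open direction.

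Approximate and stochastic gradient codes [7]–[11] relax exact recovery. Their guarantees concern either random stragglers or the worst-case distortion of the weights given to the data. For Byzantine workers with disjoint batches of size $b$, an estimation error of order $\alpha/\sqrt b$ is unavoidable [12]. Redundant defenses recover the gradient exactly [13], assume randomly placed attackers [14], or bound the fraction of corrupted data blocks [15], [16]. These works leave the following question open.

> *How much of the $N$-fold speedup of SGD can be retained under the worst-case straggler guarantee of CR?*

We determine this quantity asymptotically. Worst-case stragglers cost a factor $\log_{1/\bar\alpha}N$, where $\bar\alpha=1-(1-\alpha)^L$.

The optimal scheme, PR, rests on two ideas. First, stragglers can substantially bias an average only in directions where the gradients have large variance, and there are few such directions. All nodes identify the same ones, without communicating, from a small common *pilot* batch. Second, only these directions need redundancy. Their coordinates are cheap to transmit, so the workers can report them separately for many small, overlapping blocks of data. The rest of the gradient is simply added along the tree.

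The main technical step is the converse. For an arbitrary allocation, we show that the stragglers can render useless all samples held by fewer than $(1-\varepsilon)\log_{1/\bar\alpha}N$ leaves, even though most of these samples may reach the master. Our second theorem identifies, up to logarithmic factors, the batch sizes and message lengths needed for near-linear speedup. It also shows that overlapping batches remove the $\alpha/\sqrt b$ barrier of Byzantine learning.

Several ingredients come from earlier work. Overlapping blocks appear in [11], [15], [16], and principal components of gradients are used for compression in [17]. Our converse builds on the planting and posterior argument used for the spread lemma in [18]. The second theorem uses Hamming transport as in [19], the resilience principle of [20], Bracha's committees [21], and coding within groups as in [22].

## II. Problem Setup and Background

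### A. Problem Setting

Fix one iteration of SGD. The per-sample gradients $X_1,X_2,\ldots\in\mathbb R^p$ are i.i.d. with an unknown law $P$ on the Euclidean unit ball. The master wants to estimate $\mathbf g=\mathbb E X_1$.

We use the $(n,L)$-regular tree of [1]. The master is the root, there are $L$ layers of workers, and every parent has $n$ children. Thus $N=n+\cdots+n^L$, and $L=1$ is the master-worker topology.

Before the iteration, a scheme assigns at most $b$ samples to each node, including the master. The nodes that evaluate a sample are its *holders*. Each worker sends its parent an arbitrary function of its own gradients and the messages it received.

A *straggler pattern* $F$ is a set of workers containing at most $s=\lfloor\alpha n\rfloor$ children of each parent. Their messages are lost. A worker is *cut off* if it or one of its ancestors is in $F$, and is *connected* otherwise. The number of connected workers is at least

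$$\sum_{l=1}^L(n-s)^l\ \ge\ (1-\bar\alpha)N,\qquad \bar\alpha=1-(1-\alpha)^L .$$

Let $\hat{\mathbf g}_F$ be the master's output under $F$. The *risk* and the *speedup* of a scheme are

$$R=\sup_P\ \mathbb E\Big[\max_F\|\hat{\mathbf g}_F-\mathbf g\|^2\Big],\qquad \Gamma=\frac1{bR}. \tag{1}$$

The maximum is inside the expectation, so the pattern may depend on the samples and on any randomness of the scheme. One machine averaging $b$ samples has $\Gamma=1$. Averaging over $N$ workers with no stragglers gives $\Gamma=N$.

Throughout, $\alpha\in(0,1)$ and $L$ are fixed. The constants $c,C$ and those in $O(\cdot)$ and $\lesssim$ may depend on them, but not on $n$, $b$ or $p$.

### B. Ignoring the Stragglers

Suppose the batches are disjoint and the master averages what it receives. If the gradients are random signs, each leaf's average fluctuates by about $b^{-1/2}$. Removing the $s$ largest values from each group of sibling leaves shifts the result by order $b^{-1/2}$. Hence $\Gamma=O(1)$.

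### C. Gradient Coding and CodedReduce

CR recovers the exact average of a mini-batch of size $b\sum_{l=1}^L(n/(s+1))^l$. No exact scheme on these workers can handle a larger one [1, Theorem 1]. Its speedup is therefore at most $\sum_l\alpha^{-l}=O(1)$. GC is the case $L=1$.

**Table I.** Speedup for fixed $\alpha$ and $L$, in the regime of Theorem 1.

| Scheme | Message per link | Speedup $\Gamma$ |
|---|---|---|
| Ignoring stragglers | one vector | $O(1)$ |
| GC, CR | one vector | $O(1)$ |
| PR | one vector and a header | $\ge(1-o(1))N/\log_{1/\bar\alpha}N$ |
| Any scheme | unlimited | $\le(1+o(1))N/\log_{1/\bar\alpha}N$ |

## III. Proposed PilotReduce Scheme

### A. Description of the PR Scheme

Write $\Lambda=\ln N$ and set

$$b_0=\Big\lceil \frac b{\sqrt\Lambda}\Big\rceil,\quad r=\min\{p,N\lceil\Lambda\rceil\},\quad w=N\lceil\Lambda^4\rceil,\quad \rho=\lceil\log_{1/\bar\alpha}w\rceil,\quad h=\Big\lfloor\frac{b-2b_0}{w}\Big\rfloor .$$

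A *grouping* orders the workers and cuts the list into $\lfloor N/\rho\rfloor$ groups of size $\rho$, discarding the remainder. PR fixes $w$ groupings, which give $K=w\lfloor N/\rho\rfloor$ groups in total. Independent uniformly random orders work with high probability.

**PR.Allocate.** The following batches are pairwise disjoint.

1. One *pilot batch* of size $b_0$ goes to every node, including the master.
2. Each worker receives a *private batch* of size $b_0$.
3. Each group receives a *block* of $h$ samples, held by all its members.

Each node evaluates at most $2b_0+wh\le b$ gradients.

**PR.Execute.**

1. Each node forms the average $\hat\Sigma$ of $X_jX_j^\top$ over the pilot batch. Let $u_1,\ldots,u_p$ be its orthonormal eigenvectors in decreasing order of eigenvalue, chosen by a common deterministic rule. Let $\Pi$ project onto the span of $u_1,\ldots,u_r$.
2. Each worker applies $I-\Pi$ to its private average. The result is its *tail vector*.
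3. For each of its blocks, the worker creates a *record*. This contains the block's index and the $r$ coordinates of the block average along $u_1,\ldots,u_r$.
4. After hearing from at least $n-s$ children, a worker sends up the sum of the tail vectors collected so far, their number, and one copy of each record. Leaves send at once.
5. The master averages the distinct records to estimate $\Pi\mathbf g$, averages the tail vectors to estimate $(I-\Pi)\mathbf g$, and adds the two estimates.

The code is nonlinear because $\Pi$ depends on the gradients.

### B. An Example for PR

To illustrate the steps, take $L=1$, $N=4$ and $s=2$, with $r=1$, $\rho=2$ and $w=3$. The groupings $12|34$, $13|24$ and $14|23$ assign one block to each pair of workers. Let $z_{ij}$ be the coordinate of that block's average along $u_1$. Worker $i$ sends its tail vector $y_i$ and three such coordinates. If workers 3 and 4 straggle, the master outputs

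$$\tfrac15(z_{12}+z_{13}+z_{14}+z_{23}+z_{24})\,u_1+\tfrac12(y_1+y_2).$$

Half of the workers are lost, but only one sixth of the blocks that estimate the most sensitive direction.

### C. Theoretical Guarantees of PR

**Speedup Optimality.** Our main result is proved in Appendix B.

**Theorem 1.** *Fix $L\ge1$ and $\alpha\in(0,1)$. Let $n\to\infty$ with $b\ge N\ln^5N$. The following hold uniformly in $b$ and $p$.*

*(i) PR attains*

$$\Gamma\ge(1-o(1))\,\frac{N}{\log_{1/\bar\alpha}N}.$$

*Each message consists of one vector in $\mathbb R^p$ and $O(N^3\ln^4N)$ further numbers.*

*(ii) Every scheme, with any allocation and messages of any length, satisfies*

$$\Gamma\le(1+o(1))\,\frac{N}{\log_{1/\bar\alpha}N}.$$

**Remark 1.** When $p\gg N^3\ln^4N$, the header is negligible and PR has asymptotically the same traffic on every link as CR. At the same computation load, its mean squared error is smaller by a factor of order $N/\ln N$.

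**Remark 2.** For $L=1$, exact recovery needs $s+1$ copies of every sample against worst-case stragglers [5]. Logarithmic replication is the known order for exact recovery against *random* stragglers [8]. Theorem 1 shows that, for SGD, logarithmic replication already gives worst-case protection. Part (i) uses only the number of connected workers, so it applies to any aggregation tree that keeps $(1-\bar\alpha)N$ of them connected.

**Total Gradient Computation Complexity.** Consider projected SGD on a smooth, strongly convex objective with per-sample gradients in the unit ball. Each iteration uses fresh samples, and the stragglers may depend on all samples drawn so far. With a suitable constant step size, the exact gradient step is a contraction. Minkowski's inequality then gives

$$\mathbb E\|\theta^{(T)}-\theta^*\|^2=O(e^{-cT}+R),$$

with constants depending on the objective and the starting point. Hence PR reaches error $\epsilon$ with

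$$O\big((\epsilon^{-1}\ln N+N^2\ln^5N)\ln(1/\epsilon)\big)$$

gradient evaluations in total. CR needs order $N/\epsilon$ evaluations in each iteration to reach risk $\epsilon$.

**Limited Resources and Byzantine Workers.** We next allow any batch size and restrict the message length. In the Byzantine model, up to $s$ unidentified workers send arbitrary messages, and the maximum in (1) also ranges over those messages. The following theorem is proved in Appendix C.

**Theorem 2.** *Let $L=1$ and fix $\alpha\in(0,1)$. Limit each message to $B$ bits, where $B\ge\max\{p,\log_2N\}$. For all $N$ and $b$, the optimal speedup $\Gamma^*$ satisfies*

$$\frac{c\,\Psi}{\ln^5(2Nb)}\ \le\ \Gamma^*\ \le\ C\,\Psi,\qquad \Psi=\min\{N,\sqrt{NB},b\},$$

*where $c,C>0$ depend only on $\alpha$. If $\alpha<1/2$, the same bounds hold for Byzantine workers.*

**Remark 3.** Up to logarithms, linear speedup is possible exactly when $b$ and $B$ are both at least $N$. In particular, when $b,p\ge N$, one bit per model parameter suffices, even against Byzantine workers.

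**Remark 4.** The hard instances in Theorem 2 vary only one coordinate. A code that sends a bounded number of linear combinations of gradient vectors, rounded to $k$ bits per coordinate, therefore has $\Gamma=O(\sqrt{Nk})$ for every $p$. The pilot batch lets our codes spend their bits on the directions that the stragglers can bias.

## IV. Conclusion

We determined the optimal speedup of stochastic gradient aggregation on regular trees with worst-case stragglers, including its leading constant. Coding raises this speedup from a constant to order $N/\ln N$, which answers the question about SGD raised in [1] under that paper's worst-case straggler guarantee.

The results assume bounded gradients and an allocation fixed before each iteration. As in [1], the load counts gradient evaluations and excludes encoding and decoding. Two problems remain open. One is to attain the constant of Theorem 1 with a shorter header. The other is to replace the exhaustive search in the decoder of Theorem 2 by an efficient procedure.

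## Appendix A. Two Concentration Lemmas

The first lemma bounds the effect of removing blocks after seeing their values.

**Lemma 1.** *Let $U$ be a centered random vector with $\|U\|\le2$, $\mathbb E\|U\|^2\le\tau$ and $\|\mathbb EUU^\top\|\le v$. Let $Z_1,\ldots,Z_K$ each be an average of $h$ independent copies of $U$. For an integer $t\ge1$, put $\Omega_t=\max_{|J|\le t}\|\sum_{k\in J}Z_k\|$. Then*

$$\mathbb E\,\Omega_t^2\lesssim\frac{t\tau}{h}+\frac{t^2v\ln(2K)}{h}+\frac{t^2\ln^2(2K)}{h^2}.$$

*Proof.* Apply Talagrand's inequality [23] to the linear functionals of norm one. For a sum $S$ of at most $m$ independent copies of $U$, it gives

$$\mathbb P\big[\|S\|>C(\sqrt{m\tau}+\sqrt{mvx}+x)\big]\le e^{-x},\qquad x\ge0.$$

Take $m=th$ and $x=t\ln(2K)+y$. Use a union bound over the at most $(2K)^t$ sets $J$, and integrate over $y\ge0$. ∎

The second lemma shows that the pilot batch finds the directions of large variance.

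**Lemma 2.** *Let $u_1,\ldots,u_p$ be computed from a pilot batch of size $m$, and let $\Sigma=\mathbb EX_1X_1^\top$. There is a function $\zeta\ge0$ of the pilot batch with $\mathbb E\zeta\lesssim\ln(2m)/m$ such that*

$$u^\top\Sigma u\le 2/k+\zeta$$

*for every $k$ and every unit vector $u\in\operatorname{span}(u_k,\ldots,u_p)$.*

*Proof.* Let $\zeta=\max\{0,\lambda_{\max}(\Sigma-2\hat\Sigma)\}\le1$. Since $\operatorname{tr}\hat\Sigma\le1$, the $k$th eigenvalue of $\hat\Sigma$ is at most $1/k$. This proves the displayed bound.

For $\mathbb E\zeta$, we use [24, Theorem 7.7.1]. If $Y_j$ are independent centered symmetric matrices with $\lambda_{\max}(Y_j)\le1$ and $\sum_j\mathbb EY_j^2\preceq V$, then for $x\ge\|V\|^{1/2}+1/3$,

$$\mathbb P\Big[\lambda_{\max}\Big(\sum_jY_j\Big)\ge x\Big]\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{x^2/2}{\|V\|+x/3}\Big).$$

Put $\delta=20\ln(2m)/m$. We may assume $\delta\le1$. Let $U_j=(\Sigma+\delta I)^{-1/2}X_j$, $A=\mathbb EU_jU_j^\top$ and $Y_j=A-U_jU_j^\top$. Then $A\preceq I$, $\operatorname{tr}A\le1/\delta$ and $\mathbb EY_j^2\preceq A/\delta$.

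Let $A'$ be $A$ with its top eigenvalue raised to one. Take $V=mA'/\delta$ and $x=m/2$. Except with probability $(8/\delta)e^{-m\delta/10}\le1/m$, we obtain $\Sigma-\hat\Sigma\preceq(\Sigma+\delta I)/2$, which means $\zeta\le\delta$. Thus $\mathbb E\zeta\le\delta+1/m$. ∎

## Appendix B. Proof of Theorem 1

### Achievability

The parameters satisfy

$$\rho=(1+o(1))\log_{1/\bar\alpha}N,\qquad K=\Theta(N^2\Lambda^3),\qquad Kh=(1-o(1))Nb/\rho .$$

A header has at most $K(r+1)+1=O(N^3\Lambda^4)$ numbers.

*Few blocks are lost.* Choose the groupings independently and uniformly. Fix a set of at most $\bar\alpha N$ workers. Any $N$ specified groups all lie inside it with probability at most $\bar\alpha^{\rho N}\le w^{-N}$. The probability that this happens for some set and some $N$ groups is at most

$$2^N\binom KNw^{-N}\le(2e/\rho)^N=o(1).$$

Fix groupings for which it does not happen. Under every pattern, fewer than $N$ records are then missing at the master.

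*Error in the range of $\Pi$.* Condition on the pilot batch. Let $Z_k$ be the error of the $k$th block average, projected by $\Pi$. Under every pattern, the estimate of $\Pi\mathbf g$ has error at most

$$\frac{\|\sum_{k=1}^KZ_k\|+\Omega_N}{K-N}.$$

We have $\mathbb E\|\sum_kZ_k\|^2\le K/h$. Lemma 1 with $\tau=v=1$ gives $\mathbb E\Omega_N^2\lesssim N^2\Lambda^2/h=o(K/h)$. This part of the risk is therefore at most

$$\frac{1+o(1)}{Kh}=(1+o(1))\frac{\rho}{Nb}.$$

*Error in the range of $I-\Pi$.* This error vanishes if $r=p$. Otherwise, apply Lemma 1 to the $N$ centered tail vectors, with $t=N$ and $\tau=1$. By Lemma 2 we can take $v=2/r+\zeta$. At least $(1-\bar\alpha)N$ tail vectors are averaged, so this part of the risk is

$$\lesssim\frac1{b_0}\Big(\frac1N+\frac{\Lambda}{r}+\frac{\Lambda\ln(2b_0)}{b_0}+\frac{\Lambda^2}{b_0}\Big)\lesssim\frac1{Nb_0}=o\Big(\frac{\rho}{Nb}\Big).$$

Here we used $b_0\ge N\Lambda^4$. The two errors are orthogonal, and part (i) follows. ∎

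### Optimality

We reveal to the master the pattern and every sample held by a connected worker. This can only reduce the optimal risk. We will bound the average risk under a fixed prior, so it suffices to treat deterministic schemes.

Fix $q\in(0,\alpha)$ and $\varepsilon\in(0,1)$, on which constants may now depend. For the rest of this appendix, put

$$\bar q=1-(1-q)^L,\qquad \rho=(1-\varepsilon)\log_{1/\bar q}N .$$

Call an assigned sample *light* if it has at most $\rho$ holders, all of them leaves. Call it *heavy* otherwise. There are $O(N/n)$ non-leaf nodes, so the number of heavy samples is

$$M_{\rm h}\le\frac{Nb}{\rho}+O\Big(\frac{Nb}{n}\Big)=(1+o(1))\frac{Nb}{\rho}. \tag{2}$$

Let $M\le Nb$ be the number of light samples. We assume $M\ge1$, since otherwise the last step of the proof applies directly.

The plan is to move the entire mean of the light samples onto samples that the master never sees, while barely changing their joint law. The next lemma supplies the weights for this move. For a nonnegative vector $\pi$, write $|\pi|=\sum_j\pi(j)$.

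**Lemma 3.** *For large $n$, there is a random pair $(F,\pi)$, consisting of a straggler pattern and a nonnegative vector on the light samples, with the following properties.*

*(a) If $\pi(j)>0$, then $F$ cuts off every holder of $j$.*

*(b) $|\pi|\le1$, $\ \mathbb E[1-|\pi|]\le\Lambda^{-10}$, and $M\pi(j)\le N^{1-\varepsilon/2}$ for all $j$.*

*(c) For an independent copy $\pi'$ and every $0\le\lambda\le2\Lambda^2$,*

$$\mathbb E\exp\big(\lambda M\langle\pi,\pi'\rangle\big)\le\exp(\lambda+\Lambda^{-10}).$$

*Proof.* We mark nodes one layer at a time, and then turn the marks into a pattern.

**Step 1: the cost of cutting one path.** Let $\xi_1,\ldots,\xi_L$ be independent Bernoulli$(q)$ variables conditioned on not all being zero. Define

$$x_l=\mathbb P[\xi_1=\cdots=\xi_l=0],\qquad q_l=\mathbb P[\xi_l=1\mid\xi_1=\cdots=\xi_{l-1}=0].$$

Then $x_0=1$, $x_l=(1-q_l)x_{l-1}$, $q_l\ge q$ and $q_L=1$. With $\mathrm{kl}$ denoting binary relative entropy, let

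$$c_l=\mathbb E\,\mathrm{kl}\big(\mathbb P[\xi_l=1\mid\xi_1,\ldots,\xi_{l-1}]\,\big\|\,q\big)=x_{l-1}\,\mathrm{kl}(q_l\|q).$$

The second equality holds because the conditioning has no further effect once a one has appeared. The chain rule gives $\sum_lc_l=\ln(1/\bar q)$. Exchangeability and convexity of $\mathrm{kl}$ give $c_1\le\cdots\le c_L$. Hence

$$\rho(c_1+\cdots+c_l)\le(1-\varepsilon)\frac lL\ln N. \tag{3}$$

**Step 2: marking a layer.** A leaf is *alive after layer $l$* if its path from the master has no marked node in layers $1,\ldots,l$. Let $\pi_0$ be uniform on the light samples. We construct nonnegative vectors $\pi_l$ of mass at most one, determined by the marks in the first $l$ layers, such that

$$\pi_l(j)>0\ \Longrightarrow\ j\text{ has at most }x_l\rho+l\rho^{7/8}\text{ holders alive after layer }l. \tag{4}$$

Condition on the marks in layers $1,\ldots,l-1$. For a node $u$ in layer $l$, let $a_j(u)$ be the number of currently alive holders of $j$ in the subtree rooted at $u$. Put $m=m_l=\lceil n^{l-\varepsilon/2}\rceil$, and use fresh randomness as follows.

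- Form a *base set* $\omega^0$ containing each node of layer $l$ independently with probability $q$.
- Draw $j_1,\ldots,j_m$ independently from $\pi_{l-1}$. A draw is empty with probability $1-|\pi_{l-1}|$.
- For each draw $j_k=j$, form a set $\omega^k$. It contains every $u$ with $a_j(u)>\sqrt\rho$. It contains each $u$ with $0<a_j(u)\le\sqrt\rho$ independently with probability $(q_l-q)/(1-q)$. An empty draw gives the empty set.

The marked set of layer $l$ is $\omega=\omega^0\cup\omega^1\cup\cdots\cup\omega^m$.

Given $j_1=j$, the set $\omega^0\cup\omega^1$ has a product law. Its inclusion probabilities are $1$ when $a_j(u)>\sqrt\rho$, $q_l$ when $0<a_j(u)\le\sqrt\rho$, and $q$ otherwise. Call a nonempty first draw *good* if both of the following hold.

- The marks $\omega^0\cup\omega^1$ leave at most $x_l\rho+l\rho^{7/8}$ holders of $j$ alive.
- The log-likelihood ratio of this product law to the law of $\omega^0$, evaluated at $\omega^0\cup\omega^1$, is at most $c_l\rho+C\rho^{7/8}$.

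The number of holders left alive has mean at most $x_l\rho+(l-1)\rho^{7/8}$. It is a sum of independent terms whose squared ranges total at most $\rho^{3/2}$. By Hoeffding's inequality, the first condition fails with probability at most $e^{-2\rho^{1/4}}$.

The log-likelihood ratio is a sum of at most $\rho$ independent bounded terms. Its mean is at most

$$\big(x_{l-1}\rho+(l-1)\rho^{7/8}\big)\,\mathrm{kl}(q_l\|q)+\sqrt\rho\,\ln(1/q).$$

For large enough $C$, the second condition therefore fails with probability at most $e^{-c\rho^{3/4}}$. So a nonempty first draw is good except with probability $\eta:=e^{-\rho^{1/4}}$.

**Step 3: updating the weights.** Let $A$ be the law of $\omega$. Let $A^-$ be the law of the same union with $\omega^1$ omitted. Define

$$\pi_l(j)=\mathbb P[j_1=j,\ \text{the first draw is good}\mid\omega]\cdot\mathbf 1\{A^-(\omega)\le A(\omega)/\eta\}.$$

Additional marks cannot revive a leaf, so (4) holds. Since $q_L=1$, a sample in the support of $\pi_L$ has no alive holder at all.

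The indicator vanishes with probability at most $\eta$. Therefore

$$\mathbb E|\pi_l|\ge|\pi_{l-1}|-2\eta. \tag{5}$$

The sets $\omega^2,\ldots,\omega^m$ are independent of $(j_1,\omega^0,\omega^1)$. The likelihood ratio condition thus gives, for every set $\sigma$,

$$\mathbb P[j_1=j,\ \text{good},\ \omega=\sigma]\le\pi_{l-1}(j)\,e^{c_l\rho+C\rho^{7/8}}A^-(\sigma).$$

It follows that $\pi_l(j)\le\pi_{l-1}(j)e^{c_l\rho+O(\rho^{7/8})}$. By (3), for large $n$ and every $0\le l\le L$,

$$M\pi_l(j)\le D_l:=n^{(1-\varepsilon)l+\varepsilon/4}. \tag{6}$$

In particular, $D_l/m_l\le n^{-\varepsilon/4}$ for $l\ge1$.

**Step 4: the overlap.** Let $f$ be a fixed function on the light samples with $0\le f\le D_l$, and set $f=0$ on empty draws. The draws are exchangeable given $\omega$, so

$$\langle f,\pi_l\rangle\le\mathbb E[f(j_1)\mid\omega]=\mathbb E\Big[\frac1m\sum_{k=1}^mf(j_k)\,\Big|\,\omega\Big].$$

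Apply Jensen's inequality and the bound $e^y\le1+y+y^2$ on $[0,1]$. Conditionally on the earlier layers, for $0\le\lambda\le3\Lambda^2$,

$$\mathbb Ee^{\lambda\langle f,\pi_l\rangle}\le\big(\mathbb Ee^{\lambda f(j_1)/m}\big)^m\le\exp\Big(\lambda\big(1+\lambda n^{-\varepsilon/4}\big)\langle f,\pi_{l-1}\rangle\Big). \tag{7}$$

Now take an independent copy $(\pi_l')$ of the construction. For $l=L,L-1,\ldots,1$, apply (7) first to $\pi_l$ with $f=M\pi_l'$, and then to $\pi_l'$ with $f=M\pi_{l-1}$. Both choices are permitted by (6). Each application increases $\lambda$ by $O(\Lambda^4n^{-\varepsilon/4})$. Since $M\langle\pi_0,\pi_0'\rangle=1$, we obtain for $\lambda\le2\Lambda^2$

$$\mathbb E\exp\big(\lambda M\langle\pi_L,\pi_L'\rangle\big)\le\exp\big(\lambda+O(\Lambda^4n^{-\varepsilon/4})\big). \tag{8}$$

**Step 5: from marks to a pattern.** Put $\gamma=(\alpha-q)/3$. Except with probability $Ne^{-2\gamma^2n}$, every parent has at most $(q+\gamma)n$ children in the base sets. On the exceptional event, set $F=\emptyset$ and $\pi=0$. Otherwise set $\pi=\pi_L$ and build $F$ as follows.

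Call the nodes in the sets $\omega^k$ with $k\ge1$ *extra*. Layer $l$ has at most $\rho m_l=o(n^l)$ extra nodes. Proceed upward from the leaves. Whenever a worker has more than $\gamma n$ extra children, mark it and declare it extra too.

If layer $l+1$ has $o(n^{l+1})$ extra nodes, this adds $o(n^l)$ extra nodes to layer $l$. By induction, layer 1 ends with $o(n)$ extra nodes. So the master and every unmarked worker have at most $(q+2\gamma)n\le s$ marked children.

Let $F$ consist of the marked children of the master and of the unmarked workers. This is a valid pattern. It cuts off every leaf whose path contains a mark, because the highest marked node on that path is in $F$. This proves (a). Property (b) follows from (5), (6) and the bound on the exceptional event. Property (c) follows from (8), since $\pi\le\pi_L$. ∎

**Completing the proof.** Let the samples be $\pm1$ in the first coordinate and zero elsewhere. Write $P_\mu$ for their joint law when each has mean $\mu$. We restrict to

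$$|\mu|\le\Delta:=\Lambda/\sqrt{Nb}.$$

Let $\mathcal E=\{|\pi|\ge1-\Lambda^{-6}\}$. By Markov's inequality, $\mathbb P[\mathcal E]\ge1-\Lambda^{-4}$.

Define a second law $Q_\mu$ as follows. Draw $(F,\pi)$ conditioned on $\mathcal E$. Then draw the samples independently, giving each heavy sample mean $\mu$ and each light sample $j$ mean $\mu M\pi(j)$. These means lie in $[-1,1]$ by (b), because $b\ge N$.

For single signs with means $a$, $a'$ and $\mu$, the mass functions satisfy

$$\sum_{x=\pm1}\frac{p_a(x)p_{a'}(x)}{p_\mu(x)}=1+\frac{(a-\mu)(a'-\mu)}{1-\mu^2}.$$

Put $\lambda=M\mu^2/(1-\mu^2)\le2\Lambda^2$. Multiply this identity over the samples and use $1+y\le e^y$. For the marginal laws of the samples, this gives

$$\begin{aligned}1+\chi^2(Q_\mu\|P_\mu)&\le\mathbb E\Big[\exp\Big(\lambda\big(M\langle\pi,\pi'\rangle-|\pi|-|\pi'|+1\big)\Big)\,\Big|\,\mathcal E,\mathcal E'\Big]\\&\le\mathbb P[\mathcal E]^{-2}\,e^{-\lambda+2\lambda\Lambda^{-6}}\,e^{\lambda+\Lambda^{-10}}=1+O(\Lambda^{-4}).\end{aligned}$$

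The two laws of the samples are thus within total variation distance $O(\Lambda^{-2})$.

Let $\hat g_F$ be the first coordinate of the output, clipped to $[-\Delta,\Delta]$. This does not increase the error, and it bounds the squared error by $4\Delta^2$. For every $|\mu|\le\Delta$,

$$R\ge\mathbb E_{P_\mu}\max_{F'}(\hat g_{F'}-\mu)^2\ge\mathbb E_{Q_\mu}(\hat g_F-\mu)^2-O\Big(\frac1{Nb}\Big), \tag{9}$$

where $F$ is the pattern drawn in the definition of $Q_\mu$.

By (a), every light sample revealed under $F$ has $\pi(j)=0$, and so has mean zero. Hence the joint law of $F$ and the revealed light samples does not depend on $\mu$, and they are independent of the heavy samples. Under $Q_\mu$, the output $\hat g_F$ is therefore a randomized estimator based on the heavy samples alone.

Give $\mu$ the cosine-squared prior on $[-\Delta,\Delta]$, whose Fisher information is less than $10/\Delta^2$. The van Trees inequality [25] states that the Bayes risk is at least the reciprocal of the prior's Fisher information plus the mean Fisher information of the data. With (2) and (9), it gives

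$$R\ge\Big(\frac{M_{\rm h}}{1-\Delta^2}+\frac{10}{\Delta^2}\Big)^{-1}-O\Big(\frac1{Nb}\Big)\ge(1-o(1))\frac{\rho}{Nb}.$$

Letting $\varepsilon\downarrow0$ and $q\uparrow\alpha$ proves part (ii). ∎

## Appendix C. Proof of Theorem 2

In this appendix $\Lambda=\ln(2Nb)$.

### Achievability

**Lemma 4.** *Let $0<a<a'<1$ and $C_0=(a'-a)^{-2}$. Suppose $C_0\ln(2mw)\le\rho\le m$. There are $w$ groupings of $m$ nodes into groups of size $\rho$ with the following property. For every set $F$ of at most $am$ nodes, at most $C_0m/\rho$ groups have $a'\rho$ or more members in $F$.*

*Proof.* Choose the groupings independently and uniformly. Hoeffding's moment generating function bound holds for sampling without replacement [26]. So for fixed $F$, any $t$ specified groups all reach the threshold with probability at most $e^{-2\rho t/C_0}$. For $t>C_0m/\rho$, the union bound gives

$$2^m(mw)^te^{-2\rho t/C_0}\le2^me^{-\rho t/C_0}<1.\qquad∎$$

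The master's own samples give $\Gamma\ge1$. We may therefore assume that $\Psi/\Lambda^2$ exceeds a sufficiently large constant.

*Committees.* Let $\nu=1$ for stragglers and $\nu=2$ for Byzantine workers. Fix $a'$ with $\alpha<a'<1/\nu$. Apply Lemma 4 to the workers with $a=\alpha$, a large constant number $w_*$ of groupings, and group size

$$G=\big\lceil C\Lambda\big(1+\sqrt{N/B}\big)\big\rceil .$$

Call the groups *committees*. There are $m=w_*\lfloor N/G\rfloor\gtrsim\Psi/\Lambda$ of them. Under every pattern, at most $m/4$ have $a'G$ or more faulty members.

All members of a committee evaluate the same samples and compute the same string. They encode it with a Reed–Solomon code over $\mathbb F_{2^B}$, or over the smaller field described next. Since a worker serves on up to $w_*$ committees, it has $B'=\lfloor B/w_*\rfloor$ bits for each. If $2^{B'}\ge G$, use a Reed–Solomon code over $\mathbb F_{2^{B'}}$. In general, the Gilbert–Varshamov bound gives a code of length $G$ over $B'$-bit symbols with distance greater than $\nu a'G$ and at least

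$$2^{G((1-\nu a')B'-1)}\ge2^{cGB}$$

codewords. The inequality holds because $B\ge\log_2N$ exceeds a large constant. Each member sends one symbol.

We thus have $m$ virtual workers. Each has $\lfloor b/w_*\rfloor$ samples and a message of $cGB$ bits. At most $m/4$ of their messages are decoded incorrectly.

*Bands.* Let $H=2^J$ be the largest power of two not exceeding $c'\Psi/\Lambda$, for a small constant $c'$. Put $b'=\lfloor b/(w_*(J+2))\rfloor$. Then $b'\gtrsim b/\Lambda$ and $128H\le b'$.

All nodes evaluate a common pilot batch of size $b'$. For $0\le\ell<J$, let band $\ell$ be the span of the $u_k$ with $2^\ell\le k<2^{\ell+1}$. Let band $J$ be the span of the remaining eigenvectors. Empty bands are skipped.

For band $\ell$, apply Lemma 4 to the virtual workers with

$$a=\tfrac14,\qquad a'=\tfrac12,\qquad \rho=\lceil16\ln(2mb)\rceil,\qquad w_\ell=128\cdot2^{J-\ell}.$$

Give each group a fresh block of $h_\ell=\lfloor b'/w_\ell\rfloor$ samples. Its members report the block average, projected onto the band and deterministically rounded to Euclidean accuracy $1/(Nb)$.

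A net of the unit ball makes this rounding cost $O(\Lambda)$ bits per dimension. A virtual message then has

$$O\big((JH+p)\Lambda\big)=O\big((\sqrt{NB}+B)\Lambda\big)$$

bits. This fits when the constant in $G$ is large enough.

*Decoding one band.* There are $K=w_\ell\lfloor m/\rho\rfloor$ blocks. After a majority vote for each, at most $t=\lfloor16m/\rho\rfloor\le K/4$ reports are wrong.

For a set $I$ of $K-t$ reports, define its *radius* as the largest distance between its average and the average of a subset of size at least $K-2t$. The master outputs the average of a set $\hat I$ of minimum radius.

Let $D$ be the largest error of an average of at least $K-2t$ true rounded block values. Some set $I^*$ of $K-t$ reports is entirely correct, and its radius is at most $2D$. So $\hat I$ also has radius at most $2D$. Since $|\hat I\cap I^*|\ge K-2t$, the output has error at most $3D$.

In the notation of Lemma 1,

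$$D\le\frac2K\Big(\Big\|\sum_kZ_k\Big\|+\Omega_{2t}\Big)+\frac1{Nb}.$$

Condition on the pilot batch, and let $\tau_\ell$ be the total variance of a sample within band $\ell$. We have $Kh_\ell\gtrsim mb'/\Lambda$, $t/K\lesssim1/w_\ell$ and $w_\ell h_\ell\gtrsim b'$. Lemmas 1 and 2 give

$$\mathbb ED^2\lesssim\frac{\tau_\ell\Lambda}{mb'}+\frac{(2^{1-\ell}+\zeta)\Lambda}{w_\ell b'}+\frac{\Lambda^2}{b'^2}.$$

Sum over the $O(\Lambda)$ orthogonal bands, using $\sum_\ell\tau_\ell\le1$ and $\mathbb E\zeta\lesssim\Lambda/b'$. This yields

$$R\lesssim\frac{\Lambda}{mb'}+\frac{\Lambda^2}{Hb'}+\frac{\Lambda^3}{b'^2}\lesssim\frac{\Lambda^5}{b\,\Psi}.\qquad∎$$

### Optimality

We again use signs in the first coordinate, now with mean $0$ or $\Delta\le1/2$. Suppose the two experiments can be coupled so that, with probability at least $1/2$, the master's own samples agree and at most $s$ messages differ. Erasing or overwriting the differing messages gives the master identical views. Therefore

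$$R\ge\Delta^2/8. \tag{10}$$

By Pinsker's inequality, any $M$ samples can be coupled to agree jointly with probability at least $3/4$ when $M\Delta^2\le1/8$.

*The bound $\Gamma\lesssim N$.* Take $\Delta^2=c/(Nb)$ and couple all samples to agree. This also settles the case $s=0$, in which $N$ is bounded. From now on $s\ge\alpha N/2$.

*The bound $\Gamma\lesssim b$.* Take $\Delta=c/b$ and couple each sample separately, so that it differs with probability $\Delta/2$. Each node then sees a difference with probability at most $c/2$. For small $c$, Markov's inequality gives the coupling needed for (10).

*The bound $\Gamma\lesssim\sqrt{NB}$.* Take $\Delta^2=c/(b\sqrt{NB})$ and $\rho=\sqrt{N/B}$. Call a sample heavy if the master or more than $\rho$ workers hold it, and light otherwise. There are at most $2b\sqrt{NB}$ heavy samples. For small $c$ they can be coupled to agree with probability at least $3/4$. Fix their common value.

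The message vector $Y$ is now a function of the light samples. Let these have mean $\mu\in[0,\Delta]$. Let $\rho_j$ be the number of holders of light sample $j$, so that $\sum_j\rho_j^2\le\rho Nb$.

Let $f$ be 1-Lipschitz for the Hamming distance on the $N$ messages. Let $Y^{(j)}$ be $Y$ with the messages of the holders of $j$ set to zero. Then $Y^{(j)}$ is independent of $X_j$, and $|f(Y)-f(Y^{(j)})|\le\rho_j$. Hence

$$\begin{aligned}\frac{d}{d\mu}\mathbb E_\mu f(Y)&=\frac1{1-\mu^2}\sum_j\mathbb E_\mu\big[(X_j-\mu)\big(f(Y)-f(Y^{(j)})\big)\big]\\&\le\frac43\sum_j\rho_j\,\mathbb E_\mu\big|\mathbb E_\mu[X_j\mid Y]-\mu\big|\\&\le\frac43\sum_j\rho_j\sqrt{2I(X_j;Y)}\ \le\ 2N\sqrt{\rho bB}.\end{aligned}$$

The last line uses Pinsker's inequality and then Cauchy–Schwarz. It also uses $\sum_jI(X_j;Y)\le NB\ln2$, which holds because the samples are independent and $Y$ has $NB$ bits.

Integrating over $[0,\Delta]$ gives $\mathbb E_\Delta f(Y)-\mathbb E_0f(Y)\le2N\sqrt c$. By Kantorovich–Rubinstein duality, the two message vectors can be coupled with expected Hamming distance at most $2N\sqrt c$. For small $c$, this distance exceeds $s$ with probability at most $1/4$. Thus (10) applies, which completes the proof. ∎
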